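# NEWTON DIFFERENTIABLE MAPS IN BANACH SPACES: CHARACTERIZATION, FOLDS, INVERSE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study locally Lipschitz maps between real Banach spaces which satisfy the approximation condition of Newton's method at every point of an open set. We characterize them by an inequality for function values along segments. They are strictly Fréchet differentiable on a dense set, and nonlinear positively homogeneous approximations can always be replaced by linear ones with values in the bidual.

Our main result is an inverse function theorem for this class which needs no compactness, convexity or reflexivity. Suppose the derivatives have locally bounded inverses. Then metric regularity fails exactly on the closure of the *folds*, and strong regularity fails exactly on the closure of the folds and *branch points*. These two singularities are recognized in dimension one and two, respectively.

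For maps of this class we deduce invariance of domain under a Lipschitzian injectivity estimate, provided one derivative is onto, and a positive answer to Nirenberg's question on expanding maps. We also determine the exact norm gap needed by the positive part in Banach function lattices.

**Keywords:** Newton maps, semismoothness, inverse mappings, metric regularity, strong regularity, invariance of domain, norm gap.

**2020 Mathematics Subject Classification:** 49J52, 47J07, 49M15, 90C33.

## 1 Introduction

Let $X,Y$ be real Banach spaces, $U\subset X$ open and nonempty, and $f:U\to Y$ locally Lipschitz. Kummer [16] traces the superlinear convergence of Newton's method at a solution $x$ back to two properties of the operators $A\in M(y)$ used at an iterate $y$. The first is

$$\sup_{A\in M(y)}\|f(y)-f(x)-A(y-x)\|=o(\|y-x\|)\quad\text{as } y\to x. \tag{1.1}$$

A locally bounded $M$ with nonempty values and this property is a *Newton map* at $x$, or a *Newton function* if it is single-valued. The second property is *Newton-regularity*: the operators have uniformly bounded inverses. The same scheme underlies the semismooth Newton methods in function spaces [3, 11, 24].

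Two questions run through [16].

(I) Which maps have a Newton map that is chosen without knowing the solution? At one prescribed point, every Lipschitz map has one [16, Lemma 3.1].

(II) How is Newton-regularity related to the solvability and the unique solvability of $f(x)=b$?

We formalize (I) by asking for one $M$ which serves all right-hand sides $b$. Thus (1.1) is required at *every* $x\in U$, and we speak of a Newton map *on* $U$. In this setting we answer both questions.

In §2, the answer to (I) is the chord inequality (2.1), which involves only values of $f$. It forces strict Fréchet differentiability on a dense set. It also follows from the existence of any positively homogeneous approximation of type (1.1), linear or not.

In §3, we assign to each point an *order*. This is the least codimension of a subspace along which $f$ is strictly differentiable there. The order may be infinite. But a closed set consisting of points of high order has a portion which is thin at all small scales.

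In §4, this leads to the answer to (II), Theorem 4.4. For a Newton-regular map with a Newton map on $U$:

- $f$ is metrically regular throughout $U$ if and only if it has no fold;
- $f$ is strongly regular throughout $U$ if and only if it has neither a fold nor a branch point.

A fold is a point of order one near which a scalar derivative takes both signs. A branch point is a point of order two at which a planar winding number has modulus at least two. Nothing further has to be checked at points of higher order.

In §5, we treat injective maps, Kojima functions with second-order cones in Hilbert spaces, and the positive part in function spaces.

**Earlier work.** In $\mathbb R^n$, Gfrerer and Outrata [8] showed that a derivative with property (1.1) at all points agrees almost everywhere with the classical one. See [6] for semialgebraic maps. Gowda [9] and Pang, Sun and Sun [20] characterized semismooth homeomorphisms of $\mathbb R^n$ by signs of determinants and the Brouwer index. Kummer's injectivity criterion [16, Theorem 2.1] and its extension in [1] rest on Brouwer's invariance of domain. These tools are not available in general Banach spaces. Inverse function theorems of Clarke's type [5, 10] require regularity of convex hulls of derivatives, which is not a necessary condition.

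The idea of testing injectivity in codimension two is due, for piecewise affine maps, to Kuhn and Löwen [13]; see also [22]. Removing a small branch set by a covering argument is classical [4]. What is new here is that (1.1) alone provides a substitute for the polyhedral structure, in any Banach space.

Our results need the approximation property on an open set. They do not concern methods with non-homogeneous auxiliary problems, such as Wilson's. If $Y$ is not complemented in $Y^{**}$, the linear Newton function which we construct maps into $Y^{**}$; the regularity theorems are not affected by this.

**Example.** For any Banach space $Z$, consider

$$(t,z)\mapsto(|t|,z)\ \text{ on }\mathbb R\times Z,\qquad (\zeta,z)\mapsto(\zeta^2/|\zeta|,z)\ \text{ on }\mathbb C\times Z .$$

Both maps are Newton-regular. The first has folds at $t=0$ and is not open. The second has branch points at $\zeta=0$ and is metrically, but not strongly, regular there.

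For a point of infinite order, take the projection onto the cone $\{(s,w):s\ge\|w\|\}\subset\mathbb R\times\ell_2$ at the origin. Both $0$ and the identity are derivatives at arbitrarily near points. So no reduction to finite dimension is possible there.

**Notations.** $B(x,r)$ is the closed ball and $B_X$ the unit ball. By $\Theta$ we denote the set of points at which $f$ is strictly Fréchet differentiable. The map $Df$ is norm-continuous on $\Theta$.

We call $f$ *strongly regular* at $x$ if it is a bi-Lipschitz homeomorphism from a neighborhood of $x$ onto a neighborhood of $f(x)$. It is *metrically regular* at $x$ if there is $\kappa>0$ with $f(B(y,r))\supset B(f(y),\kappa r)$ for all $y$ near $x$ and all small $r$. Closures of subsets of $U$ are taken in $U$.

## 2 Existence of Newton maps

### A criterion in terms of function values

For $\varepsilon,\delta>0$, let $E(\varepsilon,\delta)$ consist of all $x$ such that the open $\delta$-ball around $x$ lies in $U$ and

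$$\|f(x+th)-(1-t)f(x)-tf(x+h)\|\le\varepsilon(1-t)\|h\|\quad\text{for }\|h\|<\delta,\ 0\le t\le1. \tag{2.1}$$

These sets are closed.

**Theorem 2.1** (*characterization*). *For locally Lipschitz $f:U\to Y$, the following statements are equivalent.*

(a) *There is $G:U\times X\to Y^{**}$, positively homogeneous in the second argument, such that for every $x\in U$,*
$$f(y)+G(y,x-y)-f(x)=o(\|y-x\|)\quad\text{as }y\to x .$$

(b) *For every $\varepsilon>0$, the sets $E(\varepsilon,\delta)$, $\delta>0$, cover $U$.*

(c) *$\Theta$ is dense in $U$, and for every $x\in U$,*
$$f(y)-f(x)-Df(y)(y-x)=o(\|y-x\|)\quad\text{as }y\to x,\ y\in\Theta .$$

(d) *Regarded as a map into $Y^{**}$, $f$ has a Newton function on $U$.*

*If $Y$ is complemented in $Y^{**}$, for instance if $Y$ is reflexive, they are also equivalent to the existence of a Newton map on $U$ with values in $\mathrm{Lin}(X,Y)$.*

**Proof.** (a)$\Rightarrow$(b). Fix $x$ and $\varepsilon$. Choose $\delta$ such that the open $\delta$-ball around $x$ lies in $U$ and the remainder in (a) is at most $\varepsilon\|y-x\|$ there. For $\|h\|<\delta$ put

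$$p(s)=f(x+sh)-f(x),\qquad \gamma(s)=-G(x+sh,-h).$$

Then $\|p(s)-s\gamma(s)\|\le\varepsilon s\|h\|$ for $0<s\le1$. Let $T_{jm}$ be the set of all $t\in(0,1)$ with

$$\|p(s)-p(t)-(s-t)\gamma(s)\|\le (s-t)/j\quad\text{whenever } t<s<\min\{t+1/m,1\}.$$

By (a) at the points $x+th$, we have $\bigcup_mT_{jm}=(0,1)$ for each $j$. A subset of the line has only countably many points which are isolated from the left. Hence, for all but countably many $s\in(0,1)$, there are $t_n\uparrow s$ with

$$\frac{p(s)-p(t_n)}{s-t_n}\to\gamma(s).$$

For $q(s)=p(s)/s$, the corresponding difference quotients tend to $(s\gamma(s)-p(s))/s^2$. This vector has norm at most $\varepsilon\|h\|/s$.

The real function $\chi(s)=\|q(s)-q(1)\|$ is locally Lipschitz on $(0,1]$, and we have shown that $|\chi'(s)|\le\varepsilon\|h\|/s$ almost everywhere. Therefore

$$t\chi(t)\le\varepsilon\|h\|\,t\log(1/t)\le\varepsilon(1-t)\|h\|,$$

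which is (2.1).

(b)$\Rightarrow$(c). By Baire's theorem, the set $\bigcap_j\bigcup_m\operatorname{int}E(1/j,1/m)$ contains a dense $G_\delta$ subset of $U$. Let $\bar x$ belong to it, and let $L\ge1$ be a Lipschitz constant near $\bar x$. Given $\varepsilon\in(0,1)$, choose $0<R<\delta$ so small that $B(\bar x,2R)\subset E(\varepsilon,\delta)$ and $L$ is valid on this ball.

Let $\|x-\bar x\|\le\varepsilon R/L$, $\|e\|=1$ and $0<s\le R$. Apply (2.1) at the point $x+Re$, with $h=-Re$ and $t=1-s/R$. This gives

$$\Big\|\frac{f(x+se)-f(x)}s-\frac{f(x+Re)-f(x)}R\Big\|\le\varepsilon .$$

Replacing $x$ by $\bar x$ in the second quotient changes it by at most $2\varepsilon$. So the first quotient converges as $(x,s)\to(\bar x,0)$, uniformly in $e$.

Extend the limit to a positively homogeneous map $A$. Then $f(y')-f(y)-A(y'-y)=o(\|y'-y\|)$ as $y,y'\to\bar x$. Using the three points $\bar x$, $\bar x+sh$ and $\bar x+sh+sh'$, we see that $A$ is additive. It is bounded by $L$, so $\bar x\in\Theta$.

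Finally, divide (2.1) by $1-t$ and let $t\uparrow1$. We obtain

$$\|f(y)-f(x)-Df(y)(y-x)\|\le\varepsilon\|y-x\|\quad\text{for } x\in E(\varepsilon,\delta),\ y\in\Theta,\ \|y-x\|<\delta. \tag{2.2}$$

(c)$\Rightarrow$(d). For each $y\in U$ choose $y_n\to y$ in $\Theta$. Let $Rf(y)h$ be the weak$^*$ limit in $Y^{**}$ of $Df(y_n)h$ along a fixed free ultrafilter. These operators are linear and locally bounded. The estimate in (c) passes to the limit because the norm is weak$^*$ lower semicontinuous.

The implication (d)$\Rightarrow$(a) is trivial. For the last assertion, compose $Rf(y)$ with a projection onto $Y$. ■

We call a locally Lipschitz $f$ *Newton differentiable on $U$* if it satisfies (a)–(d).

**Remark.** Suppose a method computes the next iterate $y_{\rm new}$ from
$$f(y)+G(y,y_{\rm new}-y)=b,$$
where the maps $G(y,\cdot)$ are positively homogeneous, uniformly Lipschitz and independent of $b$. Nonlinear auxiliary problems of this kind are considered in [15]. If $y_{\rm new}-x=o(\|y-x\|)$ for every $x\in U$ and $b=f(x)$, then (a) holds. So (2.1) is necessary for all such methods.

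### Uniqueness and mean values

**Lemma 2.2.** *If $M$ is a Newton map on $U$, then $M(y)=\{Df(y)\}$ for all $y$ in a dense subset of $\Theta$.*

**Proof.** Let $E_M(\varepsilon,\delta)$ be the set of $x$ whose open $\delta$-ball lies in $U$ and for which the left side of (1.1) is at most $\varepsilon\|y-x\|$ on that ball. This set is closed. If $y\in\bigcap_j\bigcup_m\operatorname{int}E_M(1/j,1/m)$, then every $A\in M(y)$ is the Fréchet derivative at $y$. Intersect this residual set with the dense $G_\delta$ set found above. ■

Thus no choice of a Newton map can avoid the operators $Df(y)$.

**Lemma 2.3.** *Let $f$ be Newton differentiable on $U$, let $V\subset U$ be open and convex, and let $y,y+h\in V$. Then*
$$f(y+h)-f(y)\in\operatorname{cl\,conv}\{Df(u)h: u\in\Theta\cap V\}.$$

**Proof.** Let $\lambda\in Y^*$ be at most $\beta$ on the set on the right, and let $x\in[y,y+h]$. Apply (2.2) to points of $\Theta$ tending to $x+th$. This gives $\lambda(f(x+th)-f(x))\le\beta t+o(t)$ as $t\downarrow0$. Integration along the segment and separation finish the proof. ■

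## 3 The order of a point

In §3 and §4, $f$ is Newton differentiable on $U$.

### Jump seminorms

For an open set $V\subset U$ on which $f$ is Lipschitz, define the seminorm

$$N_V(h)=\sup\{\|(Df(y)-Df(y'))h\|: y,y'\in\Theta\cap V\}.$$

The *order* of $x$ is the least codimension of a closed subspace $Z\subset X$ such that

$$\sup\{N_V(z):z\in Z\cap B_X\}\to0\quad\text{as $V$ shrinks to } x. \tag{3.1}$$

If (3.1) holds, the restrictions $Df(y)|_Z$ converge in norm to some $A\in\mathrm{Lin}(Z,Y)$ as $y\to x$ in $\Theta$. By Lemma 2.3,

$$f(y+z)-f(y)-Az=o(\|z\|)\quad\text{as } y\to x,\ z\to0,\ z\in Z. \tag{3.2}$$

In particular, $\Theta$ is the set of points of order zero.

The sum of two subspaces of finite codimension with property (3.1) has this property again. So, at a point of finite order, the subspace of least codimension is unique. We denote it by $Z(x)$.

It is enough to verify (3.1) approximately. Put

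$$d_k(V)=\inf_{\dim F\le k}\ \sup_{h\in B_X}\ \inf_{u\in F}N_V(h+u),$$

where $F$ runs through the subspaces of $X$.

**Lemma 3.1.** *If $\inf d_k(V)=0$ over the neighborhoods $V$ of $x$, then $x$ has order at most $k$.*

**Proof.** Take decreasing balls $V_j$ shrinking to $x$ with $d_k(V_j)<1/j$. Let $F_j$ be related subspaces and $N_j=N_{V_j}$.

Choose an Auerbach basis of $F_j$ modulo the null space of $N_j$. Extend its coordinate functionals to $X$ so that they are dominated by $N_j$. This gives an operator $P_j$ of rank at most $k$ with
$$N_j(P_jh)\le kN_j(h),\qquad N_j(u-P_ju)=0\ \text{ for } u\in F_j .$$
For $z\in Z_j:=\ker P_j$ it follows that
$$N_j(z)\le(k+1)\inf_{u\in F_j}N_j(z+u)\le(k+1)\|z\|/j .$$

The sets $C_j=\{\lambda\in X^*:|\lambda|\le N_j\}$ are closed, bounded and decreasing. By the Hahn–Banach theorem, $C_j$ lies within distance $(k+1)/j$ of $Z_j^\perp$, a space of dimension at most $k$. Hence the measures of noncompactness of the $C_j$ tend to zero.

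By Kuratowski's intersection theorem [14], $C=\bigcap_jC_j$ is compact, and $C_j\to C$ in the Hausdorff metric. The set $C$ cannot contain $k+1$ independent vectors, since independence is stable under small perturbations.

Let $Z$ be the common kernel of the elements of $C$. Since $N_j(z)=\sup_{\lambda\in C_j}\lambda(z)$, condition (3.1) holds. ■

### Thin sets

Let $\Sigma$ be a subset of a Banach space and $x\in\Sigma$. We call $\Sigma$ *$(k,\varepsilon)$-thin in $B(x,r)$* if, for every subspace $F$ with $\dim F\le k$, there is a functional $\varphi$ with

$$\|\varphi\|=1,\qquad\varphi|_F=0,\qquad|\varphi(x'-x)|\le\varepsilon r\quad\text{for all } x'\in\Sigma\cap B(x,r).$$

**Lemma 3.2.** *Let $S$ be closed in $U$. Let $V_0\subset U$ be open, and suppose that $S\cap V_0$ is nonempty and contains no point of order at most $k$. Then, for every $\varepsilon>0$, there is a ball $B_0=B(x_0,R_0)\subset V_0$ with $x_0\in S$ such that*

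(i) $S\cap B_0\subset E(\varepsilon,3R_0)$;

(ii) *$S$ is $(k,\varepsilon)$-thin in every ball $B(x,r)\subset B_0$ with $x\in S$.*

**Proof.** By Lemma 3.1, $S\cap V_0$ is covered by the countably many closed sets
$$\{x: d_k(V)\ge 2/m\text{ for all neighborhoods } V\text{ of } x\}.$$
By Baire's theorem, one of them contains a nonempty, relatively open part of $S\cap V_0$. Put $\eta=1/m$ for this $m$. A second application of Baire's theorem gives a smaller such part which lies in some $E(\varepsilon\eta/6,\delta)$. Choose $B_0$ such that $S\cap B_0$ lies in this part, $3R_0\le\delta$, and $f$ is Lipschitz on $B_0$.

Let $B(x,r)\subset B_0$ with $x\in S$, and let $V$ be its interior. For $y\in\Theta\cap V$ and $x'\in S\cap B(x,r)$, subtract the estimates (2.2) at $x$ and at $x'$:

$$\|f(x')-f(x)-Df(y)(x'-x)\|\le\varepsilon\eta r/2 .$$

Hence $N_V(x'-x)\le\varepsilon\eta r$.

Given $F$, there is $h\in B_X$ with $\inf_{u\in F}N_V(h+u)>\eta$. The Hahn–Banach theorem gives $\lambda$ with $|\lambda|\le N_V$, $\lambda|_F=0$ and $\lambda(h)>\eta$. Take $\varphi=\lambda/\|\lambda\|$. ■

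**Lemma 3.3** (*detours*). *Let $\Sigma$ be $(1,\varepsilon)$-thin in $B(x,r)$, where $0<\theta\le1$ and $\varepsilon\le\theta/20$. Let $y,z\in B(x,r/4)$ and $\operatorname{dist}(y,\Sigma)\ge\theta r$. Then there is $w$ with $\|w\|\le r/8$ such that*
$$\operatorname{dist}(z+w,\Sigma)\ge r/20,\qquad \operatorname{dist}([y,z+w],\Sigma)\ge\theta r/20 .$$
*If also $\operatorname{dist}(z,\Sigma)\ge\theta r$, the last estimate holds for $[z,z+w]$ too.*

**Proof.** Let $x=0$ and $r=1$. Choose $\varphi$ for $F=\mathbb R(y-z)$, with its sign such that $\varphi(y)=\varphi(z)\ge0$. Take $w$ with $\|w\|=1/8$ and $\varphi(w)\ge1/10$.

The point $q=y+t(z+w-y)$, $0\le t\le1$, has norm at most $3/8$. If $t\le\theta$, then $\|q-y\|\le5\theta/8$, so $\operatorname{dist}(q,\Sigma)\ge3\theta/8$. If $t\ge\theta$, then $\varphi(q)\ge t/10$, so
$$\operatorname{dist}(q,\Sigma)\ge t/10-\varepsilon\ge t/20 .$$
The same $\varphi$ and $w$ work with $z$ in place of $y$. ■

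### Jumps across hyperplanes

**Theorem 3.4.** *Let $U$ be connected. Suppose $\Theta$ is the disjoint union of two nonempty, relatively open sets $\Theta_1$ and $\Theta_2$. Then $\operatorname{cl}\Theta_1\cap\operatorname{cl}\Theta_2$ contains a point of order one.*

**Proof.** The set $S=\operatorname{cl}\Theta_1\cap\operatorname{cl}\Theta_2$ is nonempty and does not meet $\Theta$. Its complement in $U$ is the disjoint union of two open sets containing $\Theta_1$ and $\Theta_2$, respectively.

Suppose $S$ has no point of order one. Apply Lemma 3.2 with $k=1$ and $\varepsilon=10^{-3}$. Put $s=R_0/60$ and choose $y_i\in\Theta_i\cap B(x_0,s)$. We shall join $y_1$ and $y_2$ in $U\setminus S$, which is a contradiction.

Let $y\in B(x_0,11s)$ and $0<\rho:=\operatorname{dist}(y,S)<s$. Take $x\in S$ with $\|x-y\|\le2\rho$, and use Lemma 3.3 with $r=40\rho$, $\theta=1/40$ and $z=y$. We get a segment outside $S$, of length at most $5\rho$, from $y$ to a point at distance at least $2\rho$ from $S$.

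Starting at $y_i$, repeat this step until the distance is at least $s$. The total length is at most $10s$. Both end points lie in $B(x_0,11s)$, and Lemma 3.3 with $r=44s$ and $\theta=1/44$ joins them. ■

## 4 Newton-regularity, metric and strong regularity

### Newton-regularity

We call $f$ *Newton-regular* if all $Df(y)$, $y\in\Theta$, are invertible, and every point of $U$ has a neighborhood $V$ and a constant $c>0$ with

$$\|Df(y)^{-1}\|\le1/c\quad\text{for all } y\in\Theta\cap V. \tag{4.1}$$

By Lemma 2.2 and the continuity of $Df$ on $\Theta$, this holds whenever *some* Newton map on $U$ has locally bounded inverses. Conversely, by Theorem 2.1(c), it makes the Newton steps from points of $\Theta$ superlinear. It also yields

$$\liminf_{y\to x}\frac{\|f(y)-f(x)\|}{\|y-x\|}\ge c\quad\text{for all } x\in V. \tag{4.2}$$

One half of the invertibility has to be checked at a single point only.

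**Theorem 4.1.** *Let $U$ be connected. Suppose each point has a neighborhood $V$ and a constant $c>0$ such that every $y\in\Theta\cap V$ satisfies*
$$\|Df(y)h\|\ge c\|h\|\ \text{ for all } h,\qquad\text{or}\qquad Df(y)B_X\supset cB_Y .$$
*If $Df(y)$ is invertible for one $y\in\Theta$, then $f$ is Newton-regular.*

**Proof.** Let $\Theta_1$ be the set of $y\in\Theta$ with invertible derivative. It is open in $\Theta$. It is also closed in $\Theta$, since (4.1) holds on $\Theta_1\cap V$.

Suppose $\Theta_2=\Theta\setminus\Theta_1$ is nonempty. Take the point given by Theorem 3.4, and points $y_i\in\Theta_i$ close to it. Then $Df(y_2)-Df(y_1)$ is the sum of an operator of rank at most one and an operator of norm less than $c$. So $Df(y_2)$ is Fredholm of index zero. Being injective or surjective, it is invertible. This is a contradiction. ■

**Lemma 4.2.** *Let $V\subset U$ be open and $\kappa>0$. Suppose that, for each $u\in V$ and $b\ne f(u)$, there are $u'$ arbitrarily close to $u$ with*
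$$\|f(u')-b\|<\|f(u)-b\|-\kappa\|u'-u\|. \tag{4.3}$$
*Then $f(B(y,r))$ contains the open $\kappa r$-ball around $f(y)$ whenever $B(y,r)\subset V$.*

*Under (4.1), condition (4.3) holds with $\kappa=c/2$ at each point near which $f$ is an open map.*

**Proof.** Let $\|b-f(y)\|<\kappa r$. Ekeland's principle gives an interior point $u$ of $B(y,r)$ which minimizes $\|f(\cdot)-b\|+\kappa\|\cdot-u\|$ on this ball. By (4.3), $f(u)=b$.

If $f$ is open near $u$, choose $u'$ close to $u$ with $f(u')=f(u)+t(b-f(u))$ for a small $t>0$, and apply (4.2). ■

Hence a Newton-regular map is metrically regular at $x$ if and only if it is open near $x$. It is strongly regular at $x$ if and only if it is open and injective near $x$.

### Folds and branch points

Let $f$ be Newton-regular, and let $x$ have order $k\in\{1,2\}$. Put $Z=Z(x)$, and let $A$ be as in (3.2). The operator $A$ is bounded below and is a norm limit of restrictions of isomorphisms. So $AZ$ is closed and has codimension $k$.

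Choose complements, $X=Z\oplus X_1$ and $Y=AZ\oplus Y_1$. Let $P$ and $Q$ be the related projections of $Y$ onto $AZ$ and $Y_1$. We identify $X_1$ and $Y_1$ with $\mathbb R^k$, and translate so that $x=0$ and $f(x)=0$.

By (3.2) and the contraction principle, the map
$$\Lambda(z+t)=A^{-1}Pf(z+t)+t\qquad(z\in Z,\ t\in X_1)$$
is a bi-Lipschitz homeomorphism between neighborhoods of $0$. This is the Lyapunov–Schmidt reduction:

$$f(\Lambda^{-1}(z+t))=Az+\psi_z(t),\qquad\psi_z(t)\in Y_1. \tag{4.4}$$

By (4.2), the maps $\psi_z$ have discrete fibers, and $\|\psi_0(t)\|\ge c'\|t\|$ for small $t$, with some $c'>0$. Moreover, (3.2) and $QA=0$ give

$$\psi_0(t)=Qf(t)+o(\|t\|). \tag{4.5}$$

*Case $k=1$.* Let $e$ span $X_1$. As $y\to x$ in $\Theta$, the functionals $QDf(y)$ stay bounded away from zero, while their restrictions to $Z$ tend to zero. So $|QDf(y)e|$ is bounded away from zero. We call $x$ a **fold** if $QDf(y)e$ takes both signs in every neighborhood of $x$.

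*Case $k=2$.* The planar map $t\mapsto Qf(t)$ does not vanish on small circles around $0$. We call $x$ a **branch point** if its winding number on these circles has modulus at least two.

By (3.1) and (3.2), neither notion depends on the complements.

**Lemma 4.3.** *Let $f$ be Newton-regular.*

(i) *In no neighborhood of a fold is $f$ open or injective. At any other point of order at most one, $f$ is strongly regular.*

(ii) *In no neighborhood of a branch point is $f$ injective. At any other point of order two near which $f$ is open, $f$ is strongly regular.*

**Proof.** (i) For order zero, this is the classical inverse function theorem. Let $x$ have order one.

Suppose $f$ is open or injective near $x$. Then so are the real functions $\psi_z$. They are therefore strictly monotone, and by continuity in the same sense for all small $z$. At $\Lambda(y)$, with $y\in\Theta$, the derivative of $\psi$ with respect to $t$ equals $QDf(y)(e+z_y)$, where $z_y\in Z$ is bounded. Near $x$ it has the sign of $QDf(y)e$. Thus $x$ is not a fold.

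Conversely, suppose only one sign occurs near $x$. Let $V$ be a small ball around $x$, and let $T$ be a convex combination of operators in $Df(\Theta\cap V)$. Then
$$|QT(z+te)|\ge c_1|t|-\eta\|z\|,\qquad\|T(z+te)\|\ge(c-\eta)\|z\|-L_1|t| .$$
Here $c_1,L_1>0$ are fixed, and $\eta\to0$ as $V$ shrinks. So these $T$ are uniformly bounded below, and $f$ is injective on $V$ by Lemma 2.3. The functions $\psi_z$ are then strictly monotone, and (4.4) shows that $f$ is open near $x$.

(ii) If $f$ is injective near $x$, so is $\psi_0$. Its winding number is then $\pm1$, and (4.5) gives the first claim.

Now let $f$ be open near $x$, and let the winding number have modulus at most one. Fix a small disc around $0$ in $X_1$. For small $z$ and $b$, the degree of $\psi_z$ on this disc at $b$ equals that winding number.

Each $\psi_z$ is open and discrete. By Stoïlow's theorem [23], it is a homeomorphism followed by a holomorphic function. So the number of solutions of $\psi_z(t)=b$ in the disc is at most the modulus of the degree. Hence $f$ is injective near $x$. ■

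### The inverse function theorem

**Theorem 4.4** (*folds and branch points are the only obstructions*). *Let $X,Y$ be real Banach spaces, and let $f:U\to Y$ be Newton differentiable on $U$ and Newton-regular.*

(i) *The set $S_1$ of points at which $f$ is not metrically regular is the closure of the set of folds.*

(ii) *The set $S_2$ of points at which $f$ is not strongly regular is the closure of the set of folds and branch points.*

**Proof.** The sets $S_1\subset S_2$ are closed in $U$. It suffices to show:

$$\text{for }k=1,2,\text{ the points of order at most $k$ are dense in }S_k. \tag{4.6}$$

Indeed, by Lemma 4.3, the points of order at most one in $S_1$ are exactly the folds. All branch points lie in $S_2$. Every point of order at most two in the relatively open part $S_2\setminus S_1$ is a branch point.

Put $S=S_k$, and assume that (4.6) fails. Then some open ball $V_0$ meets $S$ and contains no point of $S$ of order at most $k$. We may suppose that $f$ is $L$-Lipschitz and satisfies (4.1) on $V_0$. Put $K=2L/c$.

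Let $\varepsilon>0$ be small. *All conditions on $\varepsilon$ below depend only on $L$ and $c$.* Take $B_0=B(x_0,R_0)$ from Lemma 3.2, and put $\Sigma=f(S\cap B_0)$. In Steps 3 and 4, the radii and the distances from $x_0$ are small compared with $R_0$.

For $\varepsilon\le c/2$, estimate (2.2) and the density of $\Theta$ give

$$\|f(y)-f(x)\|\ge\tfrac c2\|y-x\|\quad\text{for all } x\in S\cap B_0,\ y\in B_0. \tag{4.7}$$

So $\Sigma$ is closed, and for $y$ near $x_0$,

$$\tfrac c2\operatorname{dist}(y,S)\le\operatorname{dist}(f(y),\Sigma)\le L\operatorname{dist}(y,S). \tag{4.8}$$

*Step 1. The set $\Sigma$ is thin.* Let $x\in S$ and $B(x,r)\subset B_0$. Take $T=Df(y)$ for some $y\in\Theta\cap B(x,r)$. By (2.2),
$$\|f(x')-f(x)-T(x'-x)\|\le3\varepsilon r\quad\text{for } x'\in S\cap B(x,r).$$

Let $F\subset Y$ with $\dim F\le k$. Choose $\varphi$ for the subspace $T^{-1}F$, and normalize $\varphi T^{-1}$, which has norm at least $1/L$. By (4.7), every point of $\Sigma\cap B(f(x),cr/2)$ comes from $S\cap B(x,r)$. Hence

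$$\Sigma\text{ is }(k,\varepsilon')\text{-thin in }B(f(x),cr/2),\qquad\varepsilon'=2(3+L)\varepsilon/c. \tag{4.9}$$

*Step 2. The map over the complement of $\Sigma$.* Define
$$\Omega=\{b:\|b-f(x_0)\|<cR_0/4\}\setminus\Sigma,\qquad W=B_0\cap f^{-1}(\Omega).$$
By (4.7), $W$ is an open subset of $B(x_0,R_0/2)\setminus S$.

For $y\in W$, put
$$\rho=\min\{\operatorname{dist}(f(y),\Sigma)/(2L),\ R_0/4\}.$$
The ball $B(y,\rho)$ lies in $B_0\setminus S$, where $f$ is open. By Lemma 4.2, $f(W)$ contains every point of $\Omega$ at distance less than $c\rho/2$ from $f(y)$. So $f(W)$ is open and closed in $\Omega$. It is thus a union of components of $\Omega$.

If $k=2$, then $f:W\to\Omega$ is a local homeomorphism. By (4.2), a partial lift of a Lipschitz path in $\Omega$ is Lipschitz. So it has an end point. This point lies in $B_0$ and is mapped into $\Omega$, hence it lies in $W$. Therefore all Lipschitz paths can be lifted from any preimage of their initial point. By the usual monodromy argument, cf. [21], $f:W\to f(W)$ is a covering map.

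*Step 3. The map $f$ is metrically regular at $x_0$.* We verify (4.3) with $\kappa=c/7$ near $x_0$. Outside $S$ it holds by Lemma 4.2.

Let $x\in S$ and $b\ne f(x)$. For small $s>0$, let $b_s$ be the point of $[f(x),b]$ at distance $s$ from $f(x)$. Put $R=4s$ and $r=R/(2L)$.

Use the thinness of $S$ in $B(x,r)$ with $F=\{0\}$. Choose $y$ with $\|y-x\|=r/2$ and $\varphi(y-x)\ge r/3$. For $\varepsilon\le1/12$ we have $\operatorname{dist}(y,S)\ge r/4$. Hence
$$\|f(y)-f(x)\|\le R/4,\qquad\operatorname{dist}(f(y),\Sigma)\ge R/(8K).$$

If $\varepsilon'\le1/(160K)$, Lemma 3.3 gives $w$ with $\|w\|\le s/2$ such that $[f(y),b_s+w]\subset\Omega$. By Step 2, $b_s+w=f(u')$ for some $u'\in W$. By (4.7), $\|u'-x\|\le3s/c$. Since
$$\|f(u')-b\|\le\|f(x)-b\|-s/2,$$
condition (4.3) follows.

By Lemma 4.2, $x_0\notin S_1$. For $k=1$, this is the desired contradiction.

*Step 4. For $k=2$, the map $f$ is injective near $x_0$.* Let $y,y'$ be near $x_0$ with $f(y)=f(y')$. If $y\in S$, then $y'=y$ by (4.7).

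Otherwise put $\rho=\operatorname{dist}(y,S)$, and take $x\in S$ with $\|y-x\|\le2\rho$. By (4.7) and (4.8),
$$\|y'-x\|\le2K\rho,\qquad\operatorname{dist}(y',S)\ge\rho/K .$$
Apply Lemma 3.3 with $r=8K\rho$ and $\theta=1/(8K^2)$, requiring $\varepsilon\le\theta/20$. It joins $y$ to $y'$ by a path in $B(x,3r/8)$ which has length at most $r$ and keeps distance $\theta r/20$ from $S$.

Put $R=2Lr$ and $\theta_1=\theta/(40K)$. The image of this path is a loop $\Gamma\subset B(f(x),R/4)$ with
$$\operatorname{length}\Gamma\le R/2,\qquad\operatorname{dist}(\Gamma,\Sigma)\ge\theta_1R .$$
Cut $\Gamma$ into $N=\lceil1/\theta_1\rceil$ arcs of equal length, and replace each arc by its chord. The resulting polygon is homotopic to $\Gamma$ in $\Omega$, and it keeps distance $\theta_1R/2$ from $\Sigma$. Note that $N$ depends only on $K$.

Translate so that $f(x)=0$. The $i$-th side of the polygon spans a subspace of dimension at most two. By (4.9), there is a functional $\varphi_i$ of norm one which vanishes on this side and has modulus at most $\varepsilon'R$ on $\Sigma\cap B(0,R)$.

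Choose unit vectors $u_i$ with $\varphi_i(u_i)\ge1/2$, and put
$$a=\frac R2\sum_{i=1}^N\pm4^{-i}u_i .$$
Select the signs successively so that $\varphi_i$ has modulus at least $4^{-i}R/4$ at the $i$-th partial sum. The remaining terms have total norm at most $4^{-i}R/6$. Thus
$$\|a\|\le R/6,\qquad|\varphi_i(a)|\ge4^{-N}R/12\quad\text{for all } i .$$

Consider $q=(1-t)p+ta$, where $p$ lies on the $i$-th side and $0\le t\le 1$. If $t\le\theta_1$, then $\|q-p\|<\theta_1R/2$, so $q\notin\Sigma$. If $t\ge\theta_1$, then
$$|\varphi_i(q)|\ge\theta_14^{-N}R/12>\varepsilon'R$$
for small $\varepsilon$, so again $q\notin\Sigma$.

Therefore $\Gamma$ is contractible in $\Omega$. By Step 2, its lift is closed, that is, $y=y'$.

Steps 3 and 4 give $x_0\notin S_2$. This contradiction proves (4.6). ■

**Corollary 4.5.** *Let $f$ be Newton differentiable on $U$ and Newton-regular. Suppose every point of order one or two has a neighborhood $V$ such that the operators in $\operatorname{conv}Df(\Theta\cap V)$ are uniformly bounded below. Then $f$ is strongly regular at every point of $U$.*

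**Proof.** By Lemma 2.3, $f$ is injective near these points. By Lemma 4.3, there are no folds and no branch points. ■

So a condition of Clarke's type is needed only where the derivative jumps, asymptotically, with rank at most two. If $f$ has no points of order one or two, then Newton-regularity is equivalent to strong regularity throughout $U$. This is a general counterpart of [16, Theorem 4.3(iii)], where smoothness of an NCP-function has the same effect.

## 5 Particular equations

### Injective and expanding maps

**Theorem 5.1** (*invariance of domain*). *Let $U$ be connected, let $f$ be Newton differentiable on $U$, and suppose that, for some $c>0$,*
$$\|f(y)-f(y')\|\ge c\|y-y'\|\quad\text{for all } y,y'\in U .$$
*Then the following statements are equivalent.*

(a) *$f(U)$ has an interior point.*

(b) *$Df(y)$ is onto for some $y\in\Theta$.*

(c) *$f$ is strongly regular at every point of $U$.*

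*If $U=X$, they imply $f(X)=Y$.*

**Proof.** Under (a), $f$ maps a nonempty open set onto an open set in a bi-Lipschitz way. At a point of $\Theta$ in this set, the derivative is invertible. This gives (b).

Under (b), $f$ is Newton-regular by Theorem 4.1. Being injective, it has no folds and no branch points. Theorem 4.4 gives (c), and (c) clearly implies (a).

If $U=X$, the range is closed as well as open. ■

This is a Banach space form of the criterion in [16, Theorem 2.1(i)]. The shift in $\ell_2$ shows that some assumption like (b) is needed.

Nirenberg [19] asked whether a continuous expanding self-map of a Hilbert space is onto as soon as its range has an interior point. Chang and Li [2] gave a positive answer under differentiability assumptions. In general the answer is negative, both in Banach spaces [18] and in Hilbert spaces [12]. By Theorem 5.1, it is positive for all Newton differentiable maps between Banach spaces.

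### Kojima functions

Let $H=H_1\times\dots\times H_m$ and $C=C_1\times\dots\times C_m$. Each $C_i$ is either $\mathbb R_+\subset\mathbb R$ or a second-order cone
$$\{(s,w):s\ge\|w\|\}\subset H_i=\mathbb R\times H_i',$$
where $H_i'$ is a Hilbert space of dimension at least two. Write $y^+$ for the projection of $y\in H$ onto $C$.

Given Banach spaces $X_0,Y$ and a $C^1$ map $\Phi$ with values in $Y$, put
$$f(x,y)=\Phi(x,y,y^+),\qquad(x,y)\in U\subset X_0\times H .$$
The generalized Kojima functions of [16] with $C^1$ data have this form.

**Theorem 5.2.** *This map $f$ is Newton differentiable on $U$. Suppose $U$ is connected, $f$ is metrically regular at every point of $U$, and $Df$ is injective at one point of $\Theta$. Then $f$ is strongly regular at every point of $U$.*

In finite dimension, such results are known, see [7, 17]. The proof below explains them by a count of sectors in the plane.

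**Proof.** The projection $\Pi_i$ onto $C_i$ satisfies (2.1) at the origin by homogeneity. Near any other point it is composed of $C^1$ maps and scalar positive parts. So Theorem 2.1 and the chain rule [16, Lemma 3.1] show that $\Pi_i$, and then $f$, is Newton differentiable.

Metric regularity gives $Df(u)B_X\supset cB_Y$ for $u\in\Theta$, locally uniformly. By Theorem 4.1, $f$ is Newton-regular. It has no folds, so it remains to exclude branch points.

At a point of order two, the directional derivative of $f$ has the form
$$f'(h)=Th+\sum_iT_i(h_i)$$
with linear $T$. Each $T_i$ is of one of two types:

- $T_i(h_i)=\max\{\ell_i(h_i),0\}\,v_i$, with a functional $\ell_i\ne0$ and $v_i\in Y$;
- $T_i=B_i\Pi_i$, with linear $B_i$, at the vertex of a second-order cone.

Let $z$ belong to the subspace $Z$ of this point. By (3.2), $T_i(h_i+tz_i)-T_i(h_i)$ does not depend on $h_i$, for each real $t$. For the first type, this gives $v_i=0$ or $\ell_i(z_i)=0$.

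For the second type, taking $h_i$ deep inside $-C_i$ shows that $B_i\Pi_i$ vanishes on $-C_i+\mathbb Rz_i$. If $z_i\ne0$, this set contains an open part of $\{|s|<\|w\|\}$. There, $\Pi_i(s,w)$ is a positive multiple of $(1,w/\|w\|)$, and these vectors span a dense subspace of $H_i$. So $B_i=0$, or $z_i=0$ for all $z\in Z$. The latter is impossible, since $\operatorname{codim}Z=2<\dim H_i$.

Thus at most two terms $T_i$ are nonzero, and they are of the first type. Consequently, the plane $X_1$ splits into four convex sectors, each of angle less than $\pi$, on which $Qf'$ is linear. By (4.5), $Qf'$ has no zero in $X_1\setminus\{0\}$. On each sector, its argument changes by less than $\pi$. So the winding number has modulus at most one. ■

### The norm gap

Let $X\subset Y$ be Banach function lattices over a $\sigma$-finite measure space, with continuous embedding. Thus both spaces are solid and have monotone norms.

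It is known that $x\mapsto x^+$ has a Newton function from $L^p$ to $L^q$ for $p>q$ on a finite measure space, and that the standard candidate fails for $p=q$ [11, 24]. Theorem 2.1 decides the question for all pairs of such spaces and all candidates.

**Theorem 5.3.** *For $f(x)=x^+$, regarded as a map from $X$ to $Y$, the following statements are equivalent.*

(a) *$f$ is Newton differentiable on some neighborhood of $0$.*

(b) *Every bounded sequence in $X$ with pairwise disjoint supports tends to $0$ in $Y$.*

(c) *$Rf(x)h=1_{\{x>0\}}h$ is a Newton function on $X$.*

*In particular, for $X=Y$ they hold only in finite dimension.*

**Proof.** (a)$\Rightarrow$(b). If (b) fails, there are disjoint $e_n\ge0$ with $\|e_n\|_X=1$ and $\|e_n\|_Y\ge\beta>0$. For small $\alpha>0$, put
$$x=\alpha\sum_n2^{-n}e_n,\qquad h_n=-\alpha2^{1-n}e_n .$$
For $h=h_n$ and $t=1/2$, the left side of (2.1) is at least $\beta\|h_n\|_X/4$. So $x$ lies in no $E(\varepsilon,\delta)$ with $\varepsilon<\beta/2$.

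(b)$\Rightarrow$(c). First let $u\in X$, and let the sets $G_m$ decrease to a null set. Then $u1_{G_m}$ is a Cauchy sequence in $Y$, since otherwise suitable differences would contradict (b). Hence $u1_{G_m}\to0$ in $Y$.

The remainder in (1.1) at $y=x+h$ is dominated by $|h|1_{\{0<|x|\le|h|\}}$. So, if (c) fails, there are $x$, $\beta>0$ and $h_n$ with $\sum_n\|h_n\|_X<\infty$ such that
$$\|u_n1_{E_n}\|_Y\ge\beta,\quad\text{where } u_n=h_n/\|h_n\|_X,\ \ E_n=\{0<|x|\le|h_n|\}.$$
Since $h_n\to0$ almost everywhere, the sets $G_m=\bigcup_{n\ge m}E_n$ decrease to a null set. Choose $n_1<n_2<\dots$ with $\|u_{n_j}1_{G_{n_{j+1}}}\|_Y\le\beta/2$. The restrictions of $u_{n_j}$ to $E_{n_j}\setminus G_{n_{j+1}}$ contradict (b).

The implication (c)$\Rightarrow$(a) is trivial. The last assertion holds because every infinite-dimensional Banach lattice contains a disjoint normalized sequence. ■
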